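# The least degree of a determinant satisfying Rotfel'd's inequality on circular and $p$-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Chen and Hung extended Rotfel'd's inequality $\det(e+x+y)\le\det(e+x)\det(e+y)$ from the second-order cone to wide circular cones. We ask how far it extends when both the cone and the determinant may change. Here a determinant is a continuous, positively homogeneous function which is positive inside the cone and vanishes at least to first order on its boundary. For a fixed interior point $e$, every proper cone has a determinant satisfying both Rotfel'd's and Minkowski's inequalities, and we find its least degree. If Rotfel'd's inequality is required at every base point, degree two occurs only for linear images of circular cones. Under this requirement, the least degree on the $p$-order cone in $\mathbb R^n$ has exact order $n^{(2-p)/(p-1)}$ for each fixed $1<p<2$, whereas it is at most $p$ for $2\le p<\infty$.

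**MSC:** 26D15; 26B35; 52A20; 90C25

**Keywords:** circular cone; $p$-order cone; determinant; strong subadditivity; lower bound

## 1 Introduction

The determinant of a symmetric cone comes from its Jordan algebra, and its inequalities are basic tools for barrier and penalty methods. On a nonsymmetric cone a determinant has to be chosen. Write $x=(t,\xi)\in\mathbb R\times\mathbb R^m$, $n=m+1$ and $e=(1,0)$. Two standard families of nonsymmetric cones are the circular cones and the $p$-order cones,

$$\mathcal L_\theta:=\{(t,\xi)\mid t\ge\|\xi\|_2\cot\theta\},\qquad \mathcal K_p:=\{(t,\xi)\mid t\ge\|\xi\|_p\}.$$

For $\mathcal L_\theta$, Zhou, Chen and Hung [1] introduced

$$\det(x):=(t-\|\xi\|_2\cot\theta)(t+\|\xi\|_2\tan\theta)$$

and examined which second-order cone inequalities of Chen [2] survive. They proved that $\det$ is superadditive and monotone for $\theta\le45^\circ$, and that for $\theta\ge45^\circ$

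$$\det(e+x+y)\le\det(e+x)\det(e+y),\qquad\forall x,y\in\mathcal L_\theta.\tag{1}$$

The matrix form of (1) goes back to Rotfel'd [3].

To find the limits of such results, we allow any choice of determinant. Let $K\subset\mathbb R^n$, $n\ge2$, be a proper cone, that is, closed, convex, pointed and with nonempty interior. A *determinant of degree* $\nu$ on $K$ is a continuous function $D:K\to\mathbb R_+$, positive on $\operatorname{int}K$, such that

$$D(\mu x)=\mu^\nu D(x)\quad\text{and}\quad D(v+rx)=O(r)\ \text{ as } r\downarrow0\tag{2}$$

for all $\mu>0$, $x\in K$ and $v\in\operatorname{bd}K$. The degree need not be an integer. The second condition prevents one from lowering it by taking arbitrarily small powers of $D$. The determinant of [1] has degree two.

For a given $e\in\operatorname{int}K$, we consider the following inequalities, each for all $x,y,z\in K$:

$$D(x+y)^{1/\nu}\ge D(x)^{1/\nu}+D(y)^{1/\nu},\tag{3}$$

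$$D(e+x+y)\,D(e)\le D(e+x)\,D(e+y),\tag{4}$$

$$D(z+x+y)\,D(z)\le D(z+x)\,D(z+y).\tag{5}$$

Minkowski's inequality (3) implies superadditivity and monotonicity. For the determinant of a symmetric cone, (4) and (5) are equivalent, since an automorphism moves $e$ to any interior point and changes the determinant only by a constant factor. Both are therefore natural extensions of (1).

On nonsymmetric cones they behave very differently. In Section 2 we find the least degree compatible with (3) and (4). It never exceeds $n$, and it equals two on every $\mathcal K_p$. We also show that (5) can hold in degree two only on linear images of circular cones.

Section 3 contains the main result. Let $\nu(K)$ be the infimum of the degrees of determinants satisfying (5). For $1<p<2$ there are constants $c_p,C_p>0$ such that, for all $m\ge1$,

$$c_p\,m^{\frac{2-p}{p-1}}\le\nu(\mathcal K_p)\le C_p\,m^{\frac{2-p}{p-1}}.\tag{6}$$

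For $2\le p<\infty$ we have $\nu(\mathcal K_p)\le p$ in every dimension. The lower bound assumes neither smoothness nor (3), while the determinants giving the upper bounds satisfy (3) as well.

Inequality (5) has appeared under other names. It is the strong subadditivity of $\log D$ [4], and the diminishing returns condition of online conic optimization [5]. It holds for hyperbolic polynomials and, more generally, for $D=\exp(-F)$ when $F$ is a logarithmically homogeneous self-concordant barrier with negative curvature [6, 7]. Self-concordance is neither assumed nor asserted here. For a spectral factorization associated with $\mathcal K_p$, see [8]. We know of no earlier determination of the growth of $\nu(\mathcal K_p)$.

Two ideas in Section 3 have older sources. Adding many small coordinates is the classical way to exploit the poor smoothness of $\ell_p$ [9]. The construction for the upper bound in (6) was suggested by the splitting of $\mathcal K_p$ into three-dimensional power cones [10].

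We write $K^*$ for the dual cone and $x\succeq y$ for $x-y\in K$. The coordinate vectors of $\mathbb R\times\mathbb R^m$ are $e,e_1,\dots,e_m$. Logarithms are natural.

## 2 Inequalities associated with proper cones

We begin with a fixed base point $e\in\operatorname{int}K$. Define

$$\Sigma:=\{\zeta\in K^*\mid\zeta^Te=1\},\qquad \nu_e(K):=\min\{\tau^Te\mid\tau-\zeta\in K^*,\ \forall\zeta\in\Sigma\}.$$

Matsumoto and Kimura [11, Theorem 1 and (13)] showed that $\nu_e(K)-1$ is the Minkowski measure of asymmetry of $\Sigma$. In particular, $2\le\nu_e(K)\le n$, and $\nu_e(K)=2$ exactly when $\Sigma$ is centrally symmetric.

**Theorem 2.1** *A proper cone $K$ has a determinant of degree $\nu$ satisfying (3) and (4) if and only if $\nu\ge\nu_e(K)$.*

*Proof* For necessity, normalize $D(e)=1$. By (3), $\log D$ is concave, so its directional derivative $T$ at $e$ is superadditive. By (4), $T$ is subadditive on $K$. Homogeneity gives $T(h+se)=T(h)+\nu s$ for all $h\in\mathbb R^n$ and $s\in\mathbb R$. Hence $T$ is linear on $\mathbb R^n$, say $T(h)=\tau^Th$, and $\tau^Te=\nu$.

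Take $y\in K$ with $\max_{\zeta\in\Sigma}\zeta^Ty=1$, so that $x:=e-y\in\operatorname{bd}K$. Fix $s>0$ and put $t_j:=(1+s)^j-1$. Since $e+t_jx+sy=(1+s)(e+t_{j-1}x)$, repeated use of (4) gives

$$D(e+t_jx)\ge\left[\frac{(1+s)^\nu}{D(e+sy)}\right]^j.$$

By (2), the left side is $O(t_j^{\nu-1})$ as $j\to\infty$. Thus $D(e+sy)\ge1+s$, and $\tau^Ty\ge1$. This shows that $\tau-\zeta\in K^*$ for all $\zeta\in\Sigma$, so $\nu\ge\nu_e(K)$.

For sufficiency, choose $\tau$ with $\tau^Te=\nu$ and $\tau-\Sigma\subset K^*$, and set

$$\lambda_1(x):=\min_{\zeta\in\Sigma}\zeta^Tx,\qquad\lambda_2(x):=\frac{\tau^Tx-\lambda_1(x)}{\nu-1},\qquad D:=\lambda_1\lambda_2^{\nu-1}.$$

Since $x-\lambda_1(x)e\in K$, we have $\nu\lambda_1(x)\le\tau^Tx$. Therefore $\lambda_2\ge\lambda_1$, and $D$ is a determinant of degree $\nu$. Moreover,

$$D(x)^{1/\nu}=\max_{0\le\lambda\le\lambda_1(x)}\lambda^{1/\nu}\left(\frac{\tau^Tx-\lambda}{\nu-1}\right)^{1-1/\nu},$$

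because the expression being maximized increases on $[0,\tau^Tx/\nu]$. That expression is jointly concave in $(x,\lambda)$, and $\lambda_1$ is concave. So $D^{1/\nu}$ is concave, which gives (3).

To verify (4), first let $x,y\in\operatorname{bd}K$. Put $a:=\tau^Tx$, $b:=\tau^Ty$, $\lambda:=\lambda_1(x+y)$ and $d:=\nu-1\ge1$. Choosing $\zeta\in\Sigma$ with $\zeta^Tx=0$ gives $\lambda\le\zeta^Ty\le b$. Likewise $\lambda\le a$, so $\lambda(a+b-\lambda)\le ab$. Hence

$$\begin{aligned}D(e+x+y)&=(1+\lambda)\Big(1+\frac{a+b-\lambda}{d}\Big)^d\le\Big(1+\frac\lambda d\Big)^d\Big(1+\frac{a+b-\lambda}{d}\Big)^d\\&\le\Big(1+\frac ad\Big)^d\Big(1+\frac bd\Big)^d=D(e+x)D(e+y).\end{aligned}$$

In general, write $x=\alpha e+x'$ and $y=\beta e+y'$ with $\alpha,\beta\ge0$ and $x',y'\in\operatorname{bd}K$. Put $c:=1+\alpha+\beta\le(1+\alpha)(1+\beta)$. The previous case and the monotonicity of $D$ yield

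$$D(e+x+y)\le c^\nu D\Big(e+\frac{x'}c\Big)D\Big(e+\frac{y'}c\Big)\le c^\nu D\Big(e+\frac{x'}{1+\alpha}\Big)D\Big(e+\frac{y'}{1+\beta}\Big)\le D(e+x)D(e+y).\qquad\square$$

For the study of (5), we need the following lemma. Its notation is used in the rest of the paper.

**Lemma 2.1** *Let $D$ be a determinant of degree $\nu$ on $K$ satisfying (5). Then $\varphi:=\log D$ is continuously differentiable on $\operatorname{int}K$, and $\Phi:=\nabla\varphi$ has the following properties.*

(a) *For $z\in\operatorname{int}K$, $z'\succeq z$, $u\in K$ and $\mu>0$,*

$$\Phi(\mu z)=\mu^{-1}\Phi(z),\qquad\Phi(z)^Tz=\nu,\qquad0\le\Phi(z')^Tu\le\Phi(z)^Tu.$$

(b) *If $v\in\operatorname{bd}K$, $g\in K$ and $v+g\in\operatorname{int}K$, then $r\,\Phi(v+rg)^Tg$ is nondecreasing in $r>0$ and is at least $1$.*

*Proof* (a) Fix $u\in K$. By (5) and continuity, $\varphi$ is concave along lines with direction $u$. Let $d_u(z)$ be its right derivative in that direction. Then $d_u(\mu z)=d_u(z)/\mu$, and (5) gives $d_u(z')\le d_u(z)$ for $z'\succeq z$. Taking $z'=2z$ shows that $d_u\ge0$.

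Given $\varepsilon\in(0,1)$, every $z'$ sufficiently near $z$ satisfies $(1-\varepsilon)z\preceq z'\preceq(1+\varepsilon)z$. Hence $d_u$ is continuous, and so it is a two-sided derivative. Since $K$ contains a basis, $\varphi$ is $C^1$. The relation $\Phi(z)^Tz=\nu$ is Euler's identity.

(b) The quantity equals $\Phi(v/r+g)^Tg$, which is nondecreasing by (a). If its value at $r_0$ were $k<1$, integration would give $D(v+rg)\ge(r/r_0)^kD(v+r_0g)$ for $r<r_0$. This contradicts (2). $\square$

**Theorem 2.2** *Every determinant on a proper cone $K$ satisfying (5) has degree at least two. One of degree two exists if and only if $K$ is an invertible linear image of a circular cone. On $\mathcal L_\theta$ it is a positive multiple of $t^2-\|\xi\|_2^2\cot^2\theta$.*

*Proof* Let $P$ be a two-dimensional subspace meeting $\operatorname{int}K$. Then $K\cap P$ is generated by two vectors $u,v\in\operatorname{bd}K$. For $z=au+bv$ with $a,b>0$, Lemma 2.1 gives

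$$\nu=a\,\Phi(z)^Tu+b\,\Phi(z)^Tv\ge1+1.$$

Suppose that $\nu=2$. Then both terms equal one, so

$$D(au+bv)=ab\,D(u+v).\tag{7}$$

Thus $D$ is a polynomial of degree at most two on every segment in $\operatorname{int}K$. Interpolation in each coordinate shows that $D$ is a polynomial $Q$ on a small box, and $Q$ is a quadratic form by homogeneity. Using segments issuing from the center of the box, we get $D=Q$ on $K$.

Fix $z\in\operatorname{int}K$ and let $H$ be its $Q$-orthogonal complement. Applying (7) to the planes through $z$ shows that $Q$ is negative definite on $H$ and that

$$K=\big\{sz+h\mid h\in H,\ s\sqrt{Q(z)}\ge\sqrt{-Q(h)}\big\}.$$

This is a linear image of a circular cone. By (7), $D$ is determined by the single value $D(z)$, which gives uniqueness. Existence is the known second-order cone case, contained in Theorem 3.3 below, followed by a linear change of variables. $\square$

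We add two remarks on these theorems.

(i) On the cone $\{t\ge\|\xi\|\}$ of any norm, one may take $\tau=2e$ in Theorem 2.1. Thus $t^2-\|\xi\|^2$ satisfies (3) and (4).

(ii) The determinant of [1] satisfies (5) only for $\theta=45^\circ$. For example, let $\cot\theta=1/2$, $z=(2,-2)$ and $x=y=(1,2)$. Then $\det(z+x+y)\det(z)=144>81=\det(z+x)\det(z+y)$, although (1) holds at this angle.

## 3 Inequalities associated with $p$-order cones

Until Theorem 3.3, we fix $1<p<2$ and write

$$q:=\frac p{p-1},\qquad\gamma:=q-2=\frac{2-p}{p-1}.$$

For the lower bound, we show that filling enough zero coordinates of a boundary point lowers the order to which $D$ vanishes there. This order cannot fall below one. The first step is a second-order estimate, valid on any proper cone.

**Lemma 3.1** *In the setting of Lemma 2.1, let $v,g\in K$ with $v+g\in\operatorname{int}K$. Let $\kappa>0$ and $M\ge1$ satisfy $\Phi(v+g)^Tg\le\kappa$ and $\nu\le M^2\kappa$. Put $w:=v+Mg$. If*

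$$z\succeq\tfrac12(v+g),\qquad w\pm d\in K,\qquad\Phi(z)^Td=0,$$

*then $|\varphi(z+\varepsilon d)-\varphi(z)|\le18\,\varepsilon^2M^2\kappa$ for $0\le\varepsilon\le1/(4M)$.*

*Proof* We use Lemma 2.1(a) throughout. First,

$$\Phi(z)^Tg\le2\kappa,\qquad\Phi(z)^Tw\le2\nu+2M\kappa\le4M^2\kappa.$$

Let $0\le s\le\varepsilon$ and $\rho:=2Ms\le1/2$. Since $w\preceq2Mz$,

$$(1-\rho)z\preceq z-sw\preceq z+sd\preceq z+sw\preceq(1+\rho)z.$$

Put $\Delta:=\Phi(z-sw)-\Phi(z+sw)\in K^*$. Both $z$ and $z+sd$ lie between $z-sw$ and $z+sw$, so

$$\big|[\Phi(z+sd)-\Phi(z)]^Tu\big|\le\Delta^Tu,\qquad\forall u\in K.$$

Taking $u=w\pm d$ gives $|\Phi(z+sd)^Td|\le\Delta^Tw$.

We estimate the two parts of $w$ separately. On the one hand,

$$\Delta^Tg\le\Big(\frac1{1-\rho}-\frac1{1+\rho}\Big)\Phi(z)^Tg\le\frac{16}3\rho\kappa\le11sM\kappa.$$

On the other hand, $v\preceq2z$ and Euler's identity at $z\pm sw$ give

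$$\Delta^Tv\le2\Delta^Tz=2s\,[\Phi(z-sw)+\Phi(z+sw)]^Tw\le6s\,\Phi(z)^Tw\le24sM^2\kappa.$$

Hence $|\Phi(z+sd)^Td|\le35sM^2\kappa$. Integrating over $s$ proves the lemma. $\square$

Now let $K=\mathcal K_p$. For nonzero $v\in\operatorname{bd}\mathcal K_p$, define the order of vanishing

$$k(v):=\lim_{r\downarrow0}r\,\Phi(v+re)^Te.$$

By Lemma 2.1, $1\le k(v)\le\nu$ and $k(\mu v)=k(v)$ for $\mu>0$. Set $A:=4000^{p/(2-p)}$.

**Lemma 3.2** *Let $D$ be a determinant of degree $\nu$ on $\mathcal K_p$ which satisfies (5) and is even in each $\xi_i$. Let $v=(1,\xi)\in\operatorname{bd}\mathcal K_p$ and $k(v)<\kappa\le2\nu$. Suppose that $\xi_i=0$ on an index set $I$ of size*

$$l\ge A\,(2\nu/\kappa)^{1/\gamma}.$$

*Then there is $v'=(1,\xi')\in\operatorname{bd}\mathcal K_p$ with $\operatorname{supp}\xi'\subset\operatorname{supp}\xi\cup I$ and $k(v')<\frac45\kappa$.*

*Proof* Put $M:=\sqrt{2\nu/\kappa}\ge1$. Choose $r>0$ so small that $(1+r)^p-1\le2r$ and

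$$s\,\Phi(v+se)^Te\le\kappa\quad\text{for }0<s\le4r.\tag{8}$$

Define $c>0$ by $lc^p=(1+r)^p-1$, and put

$$g:=re,\qquad h:=c\sum_{i\in I}e_i,\qquad\bar v:=v+g+h\in\operatorname{bd}\mathcal K_p.$$

For $j\in\{3,4\}$, we pass from $v+jg$ to $v+jg+h$ one coordinate at a time. Let $z=v+jg+h'$ be an intermediate point, where $h'$ is a partial sum of $h$, and let $i\in I$ be the next index. Put $d:=(Mr)^{1/p}e_i$.

We check the hypotheses of Lemma 3.1. By evenness, $\Phi(z)^Td=0$. Since $1+Mr\le(1+Mr)^p$, we have $v+Mg\pm d\in\mathcal K_p$. The vector $2z-v-g$ has first coordinate at least $1+5r$, and the $p$th power of the norm of its remaining part is at most

$$1+2^plc^p\le1+4\big((1+r)^p-1\big)\le(1+4r)^p.$$

So $z\succeq\frac12(v+g)$. Finally, $ce_i=\varepsilon d$ with $\varepsilon^p\le2/(lM)$, whence

$$l\,\varepsilon^2M^2\le4\,l^{1-2/p}M^{2-2/p}=4\Big(\frac{M^{2/\gamma}}{l}\Big)^{(2-p)/p}\le\frac1{1000}.$$

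In particular, $\varepsilon\le1/(4M)$. Applying Lemma 3.1 $l$ times gives

$$|\varphi(v+jg+h)-\varphi(v+jg)|\le0.018\,\kappa,\qquad j=3,4.$$

Combining this with Lemma 2.1(b) at $\bar v$ and with (8), we obtain

$$\begin{aligned}k(\bar v)\log\tfrac32&\le\varphi(\bar v+3g)-\varphi(\bar v+2g)\\&\le\varphi(v+4g)-\varphi(v+3g)+0.036\,\kappa\le\big(\log\tfrac43+0.036\big)\kappa.\end{aligned}$$

Since $\log\frac43+0.036<0.324<\frac45\log\frac32$, the point $v':=\bar v/(1+r)$ has the required properties. $\square$

**Theorem 3.1** *Let $1<p<2$. Every determinant on $\mathcal K_p\subset\mathbb R^{m+1}$ satisfying (5) has degree*

$$\nu\ge\frac12\left(\frac{1-(4/5)^{1/\gamma}}{2A}\right)^{\gamma}m^{\gamma}.$$

*Proof* Replace $D$ by the geometric mean of its compositions with the $2^m$ sign changes of $\xi$. This preserves (2), (5) and the degree, so we may assume that $D$ is even in each $\xi_i$.

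Let $\kappa_j:=2\nu(4/5)^j$, and let $J$ be the first index with $\kappa_J\le1$. For $0\le j<J$, put $l_j:=\lceil A(5/4)^{j/\gamma}\rceil$. The boundary point $e+e_1$ has $m-1$ zero coordinates, and $k(e+e_1)<\kappa_0$. If $m-1\ge\sum_{j<J}l_j$, then $J$ applications of Lemma 3.2 on disjoint index sets produce a boundary point with $k<\kappa_J\le1$. This is impossible. Since $(5/4)^{J-1}<2\nu$, we conclude that

$$m\le\sum_{j<J}l_j\le2A\sum_{j<J}(5/4)^{j/\gamma}\le\frac{2A\,(2\nu)^{1/\gamma}}{1-(4/5)^{1/\gamma}}.\qquad\square$$

Next we show that the exponent $\gamma$ cannot be increased. This requires a differential test for (5) and a scalar estimate.

**Lemma 3.3** *Let $D$ be a determinant of degree $\nu$ on the cone $\{t\ge\|\xi\|\}$ of a norm, and suppose that $f(\xi):=-\log D(1,\xi)$ is $C^2$ for $\|\xi\|<1$. Then (5) holds provided that*

$$\nu-f'(\xi)(a-\xi)-f'(\xi)(b-\xi)+f''(\xi)(a-\xi,b-\xi)\ge0\tag{9}$$

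*whenever $\|\xi\|<1$ and $\|a\|,\|b\|\le1$.*

*Proof* Let $F:=-\log D$ and $z=(1,\xi)$. Homogeneity gives $F''(z)(z,z)=\nu$ and $F''(z)(z,h)=-F'(z)h$. Hence the left side of (9) is $F''(z)((1,a),(1,b))$. By scaling, $F''(z)(x,y)\ge0$ for all interior $z$ and all $x,y$ in the cone. Integrating over the parallelogram with vertex $z$ and sides $x,y$ gives (5). For $z$ on the boundary, (5) holds because $D(z)=0$. $\square$

**Lemma 3.4** *Let $1<p<2$. For $u>1$ and $\alpha\in\mathbb R$, put*

$$\eta:=1-u^{-1},\qquad\chi:=2p^2\eta+p(p-1)u\eta^2,\qquad R(u,\alpha):=u|1+\alpha|^p-(u-u^{-1})(1+p\alpha).$$

*Then $R\ge0$, and there is a constant $C$, depending only on $p$, such that*

$$|2p\eta(\alpha+\beta)+\chi\alpha\beta|\le C+C\,[R(u,\alpha)R(u,\beta)]^{1/p},\qquad\forall\alpha,\beta\in\mathbb R.\tag{10}$$

*Proof* In this proof, $\gtrsim$ denotes an inequality up to a positive factor depending only on $p$. Let $B(\alpha):=|1+\alpha|^p-1-p\alpha$. Then $B(\alpha)\gtrsim\alpha^2$ for $|\alpha|\le2$, and $B(\alpha)\gtrsim|\alpha|^p$ for $|\alpha|\ge1/2$. Also

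$$R(u,\alpha)=(u-u^{-1})B(\alpha)+u^{-1}|1+\alpha|^p,\qquad u-u^{-1}\ge\eta u.$$

It follows that

$$R(u,\alpha)\gtrsim\eta u\alpha^2\quad(|\alpha|\le2),\qquad R(u,\alpha)\gtrsim u|\alpha|^p\quad(|\alpha|\ge2).\tag{11}$$

Moreover, for every $\beta$,

$$R(u,\beta)\gtrsim\frac\eta u\,(1+u|\beta|)^p.\tag{12}$$

Indeed, for $|\beta|\le1/2$ we have $R(u,\beta)\gtrsim\frac\eta u(1+u^2\beta^2)$. For $|\beta|\ge1/2$ we have $R(u,\beta)\gtrsim\eta u|\beta|^p\ge\frac\eta u(u|\beta|)^p$. In each case (12) follows, since $p<2$ and $u>1$.

Assume $|\alpha|\ge|\beta|$. As $\chi\le10\eta u$, the left side of (10) is at most $10\eta|\alpha|(1+u|\beta|)$.

Case 1. If $|\alpha|\ge2$, then (11) and (12) give

$$[R(u,\alpha)R(u,\beta)]^{1/p}\gtrsim\eta^{1/p}|\alpha|(1+u|\beta|)\ge\eta|\alpha|(1+u|\beta|).$$

Case 2. If $|\alpha|\le2$, then $\eta|\alpha|\le2$, and (11) gives

$$1+[R(u,\alpha)R(u,\beta)]^{1/p}\ge[R(u,\alpha)R(u,\beta)]^{1/2}\gtrsim\eta u|\alpha\beta|.$$

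In both cases (10) follows. $\square$

**Theorem 3.2** *Let $1<p<2$, and let $C$ be as in Lemma 3.4. Then $\mathcal K_p\subset\mathbb R^{m+1}$ has a determinant satisfying (3) and (5) of degree*

$$\nu=3+C+3^{q-1}C^q\,m^{\gamma}.$$

*Proof* Define $\psi(u):=0$ for $0\le u\le1$ and $\psi(u):=u-u^{-1}-2\log u$ for $u\ge1$. This function is $C^2$, with $\psi'(u)=(1-u^{-1})^2$ for $u\ge1$. For $\|\xi\|_p<1$, set

$$G(\xi,\sigma):=3m\sigma-s+\sum_{i=1}^m\psi(s|\xi_i|^p),\quad s:=\exp\sigma,\qquad W(\xi):=\max_{\sigma\in\mathbb R}G(\xi,\sigma).$$

The required determinant is

$$D(t,t\xi):=t^\nu\exp\big(-W(\xi)/m\big),\qquad t>0,\ \|\xi\|_p<1,$$

extended by zero to $\operatorname{bd}\mathcal K_p$.

*Step 1: $D$ is a determinant.* The function $G$ is $C^2$, since $\psi$ vanishes near zero. Write $u_i:=s|\xi_i|^p$ and $I:=\{i\mid u_i>1\}$. Let $\eta_i,\chi_i$ be as in Lemma 3.4 with $u=u_i$. All remaining sums in this proof run over $I$. We have

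$$G_\sigma=3m-s+\sum u_i\eta_i^2,\qquad\Lambda:=-G_{\sigma\sigma}=s-\sum(u_i-u_i^{-1})\ge s(1-\|\xi\|_p^p)>0.\tag{13}$$

Thus $G_\sigma$ decreases from $3m$ to $-\infty$, and the maximizer is unique. It is $C^1$ in $\xi$ by the implicit function theorem. Since $W'=G_\xi$ at the maximizer, $W$ is $C^2$.

For $s\ge1$ and $0\le u\le s$, we have $\psi(u)\ge u-1-2\log s$. Testing the maximum with $s=(1-\|\xi\|_p^p)^{-1}$ gives $W(\xi)\ge m\log s-m-1$. Hence, on $\mathcal K_p$,

$$0\le D(t,\xi)\le\exp(2)\,t^{\nu-p}\big(t^p-\|\xi\|_p^p\big).$$

So $D$ is continuous and satisfies (2).

*Step 2: the derivatives of $W$.* From now on, $s$ is the maximizing value. The equation $G_\sigma=0$ and the identity $u_i-u_i^{-1}-u_i\eta_i^2=2\eta_i$ give

$$\Lambda=3m-2\sum\eta_i\le3m.$$

For $h,h'\in\mathbb R^m$ and $i\in I$, put $\alpha_i:=h_i/\xi_i$ and $\beta_i:=h_i'/\xi_i$. Direct differentiation gives

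$$G_\xi h=p\sum u_i\eta_i^2\alpha_i,\qquad S(h):=G_{\xi\sigma}h=p\sum(u_i-u_i^{-1})\alpha_i,\qquad G_{\xi\xi}(h,h')=\sum\chi_i\alpha_i\beta_i.$$

Therefore

$$W'(\xi)h=S(h)-2p\sum\eta_i\alpha_i,\qquad W''(\xi)(h,h')=\frac{S(h)S(h')}\Lambda+\sum\chi_i\alpha_i\beta_i.\tag{14}$$

*Step 3: inequality (3).* Since $\chi_i\ge2p^2\eta_i$, the Cauchy–Schwarz inequality and (14) give

$$(W'(\xi)h)^2\le\Big(\Lambda+\sum\frac{4p^2\eta_i^2}{\chi_i}\Big)W''(\xi)(h,h)\le3m\,W''(\xi)(h,h).$$

As $\nu\ge3$, the function $\exp(-W/(m\nu))$ is concave. Its positively homogeneous extension $D^{1/\nu}$ is then concave too, and (3) follows.

*Step 4: inequality (5).* Let $\|a\|_p,\|b\|_p\le1$. Take $h=a-\xi$ and $h'=b-\xi$, and put $T_a:=\Lambda-S(h)$ and $T_b:=\Lambda-S(h')$. Here $f=W/m$ in Lemma 3.3. By (14), $m$ times the left side of (9) equals

$$\Theta:=m\nu-\Lambda+\frac{T_aT_b}\Lambda+\sum\big[2p\eta_i(\alpha_i+\beta_i)+\chi_i\alpha_i\beta_i\big].$$

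Because $s\ge s\|a\|_p^p\ge\sum u_i|1+\alpha_i|^p$, formula (13) yields

$$T_a=s-\sum(u_i-u_i^{-1})(1+p\alpha_i)\ge\sum R(u_i,\alpha_i)\ge0.$$

Likewise $T_b\ge\sum R(u_i,\beta_i)$. Put $X:=T_aT_b$. Since $2/p>1$,

$$\sum[R(u_i,\alpha_i)R(u_i,\beta_i)]^{1/p}\le\Big(\sum[R(u_i,\alpha_i)R(u_i,\beta_i)]^{1/2}\Big)^{2/p}\le X^{1/p}.$$

Lemma 3.4 and Young's inequality now give

$$\Theta\ge m\nu-(3+C)m+\frac X{3m}-CX^{1/p}\ge m\nu-(3+C)m-C^q(3m)^{q-1}=0.$$

By Lemma 3.3, (5) holds. $\square$

Theorems 3.1 and 3.2 together prove (6). On the other side of $p=2$, the degree stays bounded as the dimension grows.

**Theorem 3.3** *Let $2\le p<\infty$.*

(a) *The function $D(t,\xi):=t^p-\|\xi\|_p^p$ is a determinant of degree $p$ on $\mathcal K_p$ satisfying (3) and (5).*

(b) *If $m\ge\lceil p\rceil$, then $\nu(\mathcal K_p)\ge p/(2+\log\lceil p\rceil)$.*

*Proof* (a) Condition (2) is clear. Inequality (3) follows from the triangle inequality, because $t=\|(D(t,\xi)^{1/p},\xi)\|_p$.

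For real $y,c$, let $\delta(y,c):=|y|^p-|c|^p-p|c|^{p-2}c(y-c)$. Convexity of $|y|^p$ as a function of $y^2$ gives

$$\delta(y,c)\ge\frac p2|c|^{p-2}(y-c)^2.$$

If $c(y-c)\ge0$, Taylor's formula improves this bound by the factor $p-1$. When $(y-c)(y'-c)<0$, the improvement applies to at least one of $y,y'$. Hence, for all $y,y',c$,

$$p(p-1)|c|^{p-2}(y-c)(y'-c)\ge-2\sqrt{(p-1)\,\delta(y,c)\,\delta(y',c)}.\tag{15}$$

Put $g(\xi):=1-\|\xi\|_p^p$ and $T_a:=g(\xi)+g'(\xi)(a-\xi)$. For $\|a\|_p\le1$, we have $T_a\ge\sum_{i=1}^m\delta(a_i,\xi_i)$. With $f=-\log g$ and $\nu=p$, the left side of (9) multiplied by $g^2$ equals

$$(p-1)g^2+T_aT_b+p(p-1)\,g\sum_{i=1}^m|\xi_i|^{p-2}(a_i-\xi_i)(b_i-\xi_i).$$

By (15) and the Cauchy–Schwarz inequality, this is at least $\big(\sqrt{p-1}\,g-\sqrt{T_aT_b}\big)^2\ge0$. Lemma 3.3 gives (5).

(b) Consider any determinant of degree $\nu$ satisfying (5). Put $j:=\lceil p\rceil$, $c:=j^{-1/p}$, and

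$$v_i:=e+c(e_1+\dots+e_j-2e_i)\in\mathcal K_p,\qquad z:=\frac1j\sum_{i=1}^jv_i\in\operatorname{int}\mathcal K_p.$$

Let $s_i>0$ be the largest number with $z-s_iv_i\in\mathcal K_p$. Lemma 2.1(b) gives $s_i\Phi(z)^Tv_i\ge1$. Pairing $z-s_iv_i$ with $e-e_i\in\mathcal K_p^*$ gives

$$s_i(1+c)\le1-c+\frac{2c}j\le\frac{2+\log j}p.$$

Hence $\nu=\Phi(z)^Tz\ge\frac1j\sum_{i=1}^j s_i^{-1}\ge p/(2+\log j)$. $\square$

The determinant of [1] is a product of two spectral values. Theorem 3.1 limits every construction of this kind.

**Corollary 3.1** *Let $1<p<2$. Let $\lambda_1,\dots,\lambda_d$ be Lipschitz functions on $\mathcal K_p\subset\mathbb R^{m+1}$ which are positively homogeneous of degree one and positive in the interior. If their product vanishes on the boundary and satisfies (5), then $d\ge c_p\,m^{(2-p)/(p-1)}$.*

*Proof* The product is a determinant of degree $d$, so Theorem 3.1 applies. $\square$

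Thus two spectral values suffice for Rotfel'd's inequality at $e$ on every $p$-order cone. To have it at every base point, for fixed $1<p<3/2$ and large $m$, one needs more spectral values than the dimension of the space. We have not optimized the constants in (6), and Theorem 3.3 leaves a factor of order $\log p$ between its two bounds.
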